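# Measuring the Score Error of a Diffusion Model: Minimax Rates for Heavy-Tailed Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling guarantees for diffusion models depend on the $L^2$ error of the learned score, but the denoising loss reveals this error only up to an unknown constant. We determine how well the error of a given model can be measured from $n$ held-out samples, for the heavy-tailed classes of Yu and Yu. For polynomial tails with index $\gamma$, put $\kappa=(\gamma+1)/(d+\gamma+1)$. At a fixed noise level, the minimax rate for learning the score is $n^{-\kappa}$. We show that the error can be measured with vanishing relative error above the level $n^{-\kappa}(\log n)^{\kappa-2}$, and cannot be measured within any constant factor below it. For more accurate models we find, up to logarithms, the best error bound that data can certify. It has a phase transition at $\gamma+1=d/2$, above which any polynomially small tolerance makes certification polynomially harder than testing an exact score. We also obtain the minimax rate for estimating the optimal denoising loss, which is parametric exactly when $\gamma+1\ge d$. The rates for the score error are explicit in the noise level and extend to exponential tails.

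## 1 Introduction

A score-based generative model approximates the score $s_t=\nabla\log p_t$, where $p_t$ is the target density $p_0$ convolved with $\mathcal N(0,tI_d)$. The accuracy of its samples is controlled by the time integral of

$$\mathcal L(s)=\int_{\mathbb R^d}\|s(x)-s_t(x)\|^2p_t(x)\,dx,$$

where $s$ is the model at time $t$ [CCL+23]. Minimax rates for this loss are known for compactly supported and sub-Gaussian targets [OAS23, ZYLL24, DKXZ24]. Yu and Yu [YY26] treated heavy tails. For $p_0(x)\lesssim(1+\|x\|)^{-(d+\gamma+1)}$, they bounded the risk of a thresholded kernel estimator by $n^{-\kappa}t^{-1-d\kappa/2}$, up to logarithms.

These results do not tell a user how large $\mathcal L(s)$ is for the model at hand. What held-out data estimate directly is the denoising loss [Vin11],

$$\mathbb E\big\|s(X_t)+(X_t-X_0)/t\big\|^2=\mathcal L(s)+\frac dt-I(p_t),\qquad I(p_t)=\int\|s_t\|^2p_t .$$

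The Fisher information $I(p_t)$ is unknown. Under heavy tails, a part of it as large as the learning rate can come from places with no nearby observation. This leads to two questions.

> *1) Can the score error of a given model be measured more precisely than the score can be learned?*
>
> *2) If a model is very accurate, how small an error bound can the data certify?*

We answer both. The table gives the rates for polynomial tails at fixed $t$.

| Task | Minimax rate | Sharp up to |
|---|---|---|
| Learn the score | $n^{-\kappa}$ | constants |
| Measure $\mathcal L(s)$ within a constant factor | $n^{-\kappa}(\log n)^{\kappa-2}$ | constants |
| Certify a model with $\mathcal L(s)\le n^{-m}$, $m\ge1$ fixed | $n^{-(1+3\kappa)/4}+n^{-2\kappa/(1+\kappa)}$ | logarithms |
| Certify a model with $\mathcal L(s)=0$ | $n^{-2\kappa/(1+\kappa)}$ | logarithms |
| Estimate $I(p_t)$ | $n^{-1/2}+n^{-\kappa}(\log n)^{\kappa-2}$ | constants |

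Our contributions are as follows.

- We locate the level at which the score error becomes measurable (Theorems 2 and 6). Under polynomial tails, measuring needs fewer samples than learning by a factor $(\log n)^{1+2d/(\gamma+1)}$.
- Below that level, the best certifiable bound is, up to logarithms, the geometric mean of the tolerated error and the learning rate, until it reaches a floor (Theorems 4 and 6). For $\gamma+1>d/2$ this floor is polynomially larger than the rate for an exact score.
- The comparison requires the learning rate without logarithmic slack. We obtain it in both tail regimes (Theorems 1 and 5), sharpening the score estimation bounds of [YY26].

### 1.1 More Related Work

**Score estimation and Fisher information.** Sharp score estimation rates from samples of the smoothed law itself appear in [CW26, SMR26]. Here the samples are clean, and the learning rate serves only as a benchmark. Plug-in estimators of Fisher information under Gaussian noise are analyzed in [CDFP21]. Kernel Stein tests [CSG16, LLJ16] test a given score through a kernel discrepancy. We know of no earlier minimax rates for measuring or certifying $\mathcal L(s)$.

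**Functional estimation and distribution testing.** We use the method of polynomial approximation and moment matching [LNS99, WY19]. Our Chebyshev correction is modeled on the support size estimator of [WY19]. For entropy the method gains a factor $\log n$ in sample size [HJWW20]. The larger gain here comes from the pointwise tail envelope of [YY26].

The cost of tolerance for discrete distributions is studied in [CJKL22], and identity testing for heavy-tailed densities in [BW19]. Our test of an exact score adapts the $\chi^2$ statistic of [ADK15]. The exponent $3/4$ also occurs in two-sample Hellinger testing [DK16], and hiding light cells among heavy ones goes back to [BFR+13]. This two-sample effect enters our one-sample problem because scores are nearly blind to the weights of separated components [WK20, DMWC26].

**Notation.** $\mathbb B_R(x)$ is a Euclidean ball, $\mathbb B_R=\mathbb B_R(0)$, and $|\mu|$ is the mass of a positive measure. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, the class, and exponents declared fixed. The symbol $\operatorname{polylog}(n)$ denotes a constant power of $\log n$. A quantity is *negligible* if it is $O(n^{-m})$ for every fixed $m$. All asymptotic statements are for sufficiently large $n$.

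## 2 Preliminaries

### 2.1 Modeling Setting and Regularity Conditions

We observe $n$ independent samples from a density $p_0$. Let $\mathcal P$ be the class defined by the next two assumptions.

**Assumption 1 (Tail decay).** $p_0\le F$, where $\gamma>0$ and either

$$F(x)=C_1(1+\|x\|^2)^{-(d+\gamma+1)/2}\ \text{ (polynomial)}\qquad\text{or}\qquad F(x)=C_1e^{-c_1\|x\|^\gamma}\ \text{ (exponential)}.$$

**Assumption 2 (Sobolev regularity).** The Fourier transform satisfies $\int\|\omega\|^{2\beta}|\mathcal F[p_0](\omega)|^2d\omega\le(2\pi)^dL^2$, where $\beta>0$.

The upper bounds do not use Assumption 2. For the lower bounds we suppose that some density $\bar p\in C_c^\infty$ satisfies both assumptions with $F/2$ and $L/2$. This holds when $C_1$ and $L$ are large enough.

Define

$$(\kappa,M)=\begin{cases}\Big(\frac{\gamma+1}{d+\gamma+1},\ n^{1-\kappa}t^{-d\kappa/2}\Big)&\text{polynomial tails},\\[4pt] \big(1,\ t^{-d/2}(\log n)^{d/\gamma}\big)&\text{exponential tails}.\end{cases}$$

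Informally, $M$ is the number of cells of side $\sqrt t$ that the sample can occupy. The two main rates are

$$r_{\rm learn}=\frac M{nt},\qquad r_{\rm eval}=r_{\rm learn}\,(\log n)^{\kappa-2}.$$

Fix $0<\vartheta'\le\vartheta<\frac{2(1+\kappa)}{2\beta+d(1+\kappa)}$. We take $n^{-\vartheta}\le t\le1$ for polynomial tails and $n^{-\vartheta}\le t\le n^{-\vartheta'}$ for exponential tails. The first range is that of [YY26, Theorem 9], apart from the endpoint exponent. In both cases $n^c\le M\le n^{1-c}$ for some $c>0$.

### 2.2 Certifying a Score Model

A *model* is a measurable vector field $s$, independent of the sample, with $\|s\|_\infty\le(\log n)/\sqrt t$. For example, the estimator of [YY26], trained on $n$ other samples, is bounded by $\sqrt{2\log n/t}$.

For $\varepsilon\ge0$, the *certifiable level* $\mathcal U(\varepsilon)$ is the infimum of those $u>\varepsilon$ for which every model admits a test of

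$$H_0:\mathcal L(s)\le\varepsilon\qquad\text{against}\qquad H_1:\mathcal L(s)\ge u$$

with both error probabilities at most $1/4$, uniformly over $\mathcal P$. Thus a procedure that must approve models of error $\varepsilon$ can promise no more than error $\mathcal U(\varepsilon)$. Tests and estimators may be randomized.

### 2.3 Kernel-Based Estimators

Rescale space by $1/\sqrt t$, and keep the name $s$ for the rescaled model $\sqrt t\,s(\sqrt t\,\cdot)$. Let $k(x)=e^{-\|x\|^2/2}$. For a finite measure $\mu$, put

$$\Lambda=\mu*k,\qquad S=\nabla\log\Lambda,\qquad \xi=\|S-s\|^2,\qquad \ell=\ell(\mu)=\int\xi\Lambda .$$

If $\mu/|\mu|$ is the law of a rescaled observation, then

$$\ell=(2\pi)^{d/2}|\mu|\,t\,\mathcal L(s).\tag{1}$$

To *thin* a point set at $x$ means to keep each point $y$ independently with probability $k(x-y)$.

**Score estimator.** Thin the sample at $x$ and average $y-x$ over the kept points, returning zero if there are none. Let $\hat S(x)$ be the expectation of this average over the thinning, and put $\hat s(x)=t^{-1/2}\hat S(x/\sqrt t)$.

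**Loss estimator.** Draw three independent Poisson$(n/6)$ sample sizes. Except with probability $e^{-cn}$, the data then supply independent Poisson processes $\Pi_1,\Pi_2,\Pi_3$ with a common intensity $\mu$ of mass $n/6$. On the exceptional event we output zero. Its contribution is negligible and is ignored below.

For $i=1,2$, set

$$\hat\Lambda_i=\sum_{y\in\Pi_i}k(\cdot-y),\qquad \hat g_i=\nabla\hat\Lambda_i-s\hat\Lambda_i .$$

Let $N_x\sim\mathrm{Poisson}(\Lambda(x))$ count the points of $\Pi_3$ kept by thinning at $x$. For a sequence $w$, write $\bar w(x)=\mathbb E[w(N_x)\mid\Pi_3]$.

Given a polynomial $Q(u)=\sum_i a_iu^i$ with $a_0=1$, define

$$v(i)=a_i\,i!,\qquad w(i)=\frac{1-v(i+1)}{i+1}.$$

Then $\mathbb E\bar v=e^{-\Lambda}Q(\Lambda)$ and $\Lambda\,\mathbb E\bar w=1-e^{-\Lambda}Q(\Lambda)$. On a bounded region $\mathcal G$, our estimator is

$$\hat\ell(\mathcal G,Q)=\int_{\mathcal G}\Big(\bar w\,\langle\hat g_1,\hat g_2\rangle+\bar v\,\langle s\hat\Lambda_1-2\nabla\hat\Lambda_1,s\rangle\Big)dx.\tag{2}$$

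By independence,

$$\mathbb E\,\hat\ell(\mathcal G,Q)=\int_{\mathcal G}\xi\Lambda-\int_{\mathcal G}\|S\|^2\Lambda\,e^{-\Lambda}Q(\Lambda).\tag{3}$$

In particular, the bias does not depend on the model.

## 3 Main Results: Upper Bounds

### 3.1 Learning the Score and Measuring Its Error

We begin with the benchmark.

**Theorem 1.** *For every density $p_0$ and every $t>0$,*

$$\mathbb E\,\mathcal L(\hat s)\le\frac{2d}{t}\int\min\Big\{p_t(x),\frac1{n(2\pi t)^{d/2}}\Big\}dx .$$

*In the setting of Section 2.1, the right side is $\lesssim r_{\rm learn}$ uniformly over $\mathcal P$.*

The error of a given model can be resolved on a finer scale.

**Theorem 2.** *Let $1\le B\le\log n$ and $\|s\|_\infty\le B/\sqrt t$. There is an estimator $\hat{\mathcal L}$ such that, for all $p_0\in\mathcal P$,*

$$\mathbb E\big(\hat{\mathcal L}-\mathcal L(s)\big)^2\lesssim\frac{B^2\mathcal L(s)}{nt}+r_{\rm eval}^2 .$$

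*Consequently, $\mathcal U(\varepsilon)\le\varepsilon+C(\sqrt{\varepsilon\,r_{\rm eval}}+r_{\rm eval})$.*

Since $r_{\rm eval}=o(r_{\rm learn})$, an error of the minimax size can be measured with vanishing relative error. Integration over time gives an estimate of the quantity that controls sampling.

**Corollary 3.** *Assume polynomial tails and $n^{-\vartheta}\le t_0\le1\le T$. For a jointly measurable family of models with errors $\mathcal L_t$, put $\mathcal E=\int_{t_0}^T\mathcal L_t\,dt$. There is an estimator $\hat{\mathcal E}$ with*

$$\mathbb E|\hat{\mathcal E}-\mathcal E|\le n^{-c}\mathcal E+Cn^{-\kappa}(\log n)^{\kappa-2}\big(t_0^{-d\kappa/2}+\log T\big).$$

By the usual Girsanov argument [CCL+23, YY26], the reverse diffusion started from $\mathcal N(0,TI_d)$ and stopped at $t_0$ is within $\frac12\sqrt{\mathcal E}+CT^{-1/2}$ of $p_{t_0}$ in total variation. Corollary 3 makes this bound estimable from data.

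### 3.2 Certifying Very Accurate Models

Put $\zeta=\max\{3/4,\ 1/(1+\kappa)\}$. For polynomial tails the two terms cross at $\gamma+1=d/2$.

**Theorem 4.** *For every $\varepsilon\ge0$,*

$$\mathcal U(\varepsilon)\le\operatorname{polylog}(n)\Big(\varepsilon+\sqrt{\varepsilon\,r_{\rm learn}}+\frac{M^\zeta}{nt}\Big).$$

*Moreover,*

$$\mathcal U(0)\le\operatorname{polylog}(n)\,\frac{M^{1/(1+\kappa)}}{nt}.$$

For exponential tails the floor $M^\zeta/(nt)$ is $n^{-1}t^{-1-3d/8}$ up to logarithms, compared with $n^{-1}t^{-1-d/2}$ for learning.

## 4 Main Results: Minimax Lower Bounds

### 4.1 Learning, Measuring and Certifying

The lower bound arguments of [YY26] control divergences between smoothed laws, and lose a factor $n^{-\delta}$ for polynomial tails. We need a version for clean samples with no loss.

**Theorem 5.** *The minimax risk over all score estimators satisfies $\inf_{\tilde s}\sup_{p_0\in\mathcal P}\mathbb E\,\mathcal L(\tilde s)\gtrsim r_{\rm learn}$.*

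The next result matches Theorems 2 and 4.

**Theorem 6.** *Fix $m>0$.*

*(a) If $n^{-m}\le\varepsilon\le r_{\rm eval}$, then $\mathcal U(\varepsilon)\gtrsim\sqrt{\varepsilon\,r_{\rm eval}}\,\big[\log(e\,r_{\rm eval}/\varepsilon)\big]^{-d/2}$.*

*(b) If $\varepsilon\ge n^{-m}$, then $\mathcal U(\varepsilon)\gtrsim(\log n)^{-3d/8}M^{3/4}/(nt)$.*

*(c) For polynomial tails and every $\varepsilon\ge0$, $\ \mathcal U(\varepsilon)\gtrsim M^{1/(1+\kappa)}/(nt)$.*

Theorems 2 and 6(a) give a threshold. For $\varepsilon\ge n^{-m}$,

$$\frac{\mathcal U(\varepsilon)}{\varepsilon}\longrightarrow\begin{cases}1&\text{if }\varepsilon/r_{\rm eval}\to\infty,\\ \infty&\text{if }\varepsilon/r_{\rm eval}\to0.\end{cases}$$

Theorem 6 and the trivial bound $\mathcal U(\varepsilon)\ge\varepsilon$ also show that the first bound of Theorem 4 is sharp up to logarithms for all $\varepsilon\ge n^{-m}$. The second bound is sharp up to logarithms for polynomial tails.

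The optimal denoising loss is $d/t-I(p_t)$, and we obtain its minimax rate as well.

**Corollary 7.** *For polynomial tails and fixed $t\in(0,1]$,*

$$\inf_{\hat I}\sup_{p_0\in\mathcal P}\big(\mathbb E(\hat I-I(p_t))^2\big)^{1/2}\asymp n^{-1/2}+n^{-\kappa}(\log n)^{\kappa-2}.$$

### 4.2 Construction of Least Favorable Distributions

We work in rescaled coordinates.

**Cells.** Fix smooth probability densities $\psi_{1},\psi_{-1}$ with disjoint supports in $\mathbb B_1$. Put $\psi_0=(\psi_1+\psi_{-1})/2$ and $\Psi_\sigma=\psi_\sigma*k$. The functions $\Psi_\sigma$ are analytic and pairwise non-proportional. Their scores are therefore pairwise distinct in $L^2(\mathbb B_1)$.

**Location.** Let $1/n\le A\le\log n$ and $4\le D\lesssim\sqrt{\log n}$. Put $R^d=c_2MA^{\kappa-1}$ for a small constant $c_2$. In the shell $R/2\le\|x\|\le R$, choose

$$J\asymp MA^{\kappa-1}D^{-d}\tag{4}$$

points $x_j$ at mutual distance more than $D$.

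**Hypotheses.** Let $\bar\mu$ be the rescaled law of $\bar p$, which we call the bulk. For masses $U_j\in[0,A]$ and types $\sigma_j\in\{-1,0,1\}$, set

$$\mu=n\bar\mu+\sum_{j=1}^JU_j\psi_{\sigma_j}(\cdot-x_j).\tag{5}$$

The target is $\mu/|\mu|$, scaled back to the original coordinates.

**Model.** On $\mathbb B_{D/2}(x_j)$, let $s=\nabla\log\Psi_0(\cdot-x_j)$. On $\mathbb B_{R/4}$, let $s=\nabla\log(\bar\mu*k)$ wherever this has norm at most $\log n$. Elsewhere let $s=0$. The model does not depend on the masses or the types.

## 5 Proof Sketch

This section is heuristic, and the appendix contains the proofs.

Think of a cell as two Poisson counts with means $a$ and $a'$, where the model predicts $a=a'$. The cell contributes about $(a-a')^2/(a+a')$ to $\ell$. The numerator has an unbiased estimator, so the difficulty lies in the denominator.

**Measuring.** If the tail envelope gives $a+a'\le A$, a polynomial of degree $K$ can imitate the reciprocal down to $A/K^2$. The variance permits $K\asymp\log n$. The dominant shell has $A\asymp\log n$ and contains $M(\log n)^{\kappa-1}$ cells. Each leaves an error of order $1/\log n$, which gives $M(\log n)^{\kappa-2}$.

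**Certifying.** An exact score determines the mass of every cell. A score accurate to $n^{-m}$ does not, because cells at distance $C\sqrt{\log n}$ can be reweighted at smaller cost. Unbalanced cells of mass $\eta$ can then hide among balanced cells of mass one. They produce about $M\eta^2$ informative pairs against fluctuations of order $\sqrt M$. They remain hidden up to $\eta\asymp M^{-1/4}$, where their total loss is $M^{3/4}$.

**From cells to densities.** A general target has no cell structure, and its score is large in the gaps between clusters. The inequality $\nabla S\succeq-I_d$ shows that the set $\{\Lambda\le\eta\}$ still carries Fisher information only $O(\eta)$ per unit volume, with no logarithmic loss.

## 6 Discussion

Over these heavy-tailed classes, measuring a score error is easier than learning the score by an explicit logarithmic factor. A polynomial saving requires a model whose error is polynomially smaller than the bound to be certified.

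We have not determined the logarithmic factors in Theorem 4, or the rates for exponential tails at fixed $t$. Our procedures for measuring and certifying use the envelope $F$, and we do not address their computational cost. It also remains open whether testing all noise levels jointly lowers the $M^{3/4}$ floor, since larger noise levels reveal mixture weights [DMWC26].

## A Appendix

We use the rescaled coordinates of Section 2.3, in which $\|s\|_\infty\le B\le\log n$.

### A.1 Auxiliary Lemmas

Let $Y$ have the posterior law $\pi_x(dy)=k(x-y)\mu(dy)/\Lambda(x)$. Differentiation gives

$$S(x)=\mathbb E_{\pi_x}(Y-x),\qquad \nabla S+I_d=\operatorname{Cov}_{\pi_x}(Y)\succeq0.\tag{6}$$

Jensen's inequality gives the standard bounds (cf. [JZ09])

$$\|S\|^2\le2\log(|\mu|/\Lambda),\qquad \int e^{\|S\|^2/4}\Lambda\le C|\mu|.\tag{7}$$

All posterior moments of $Y-x$ are integrable against $\Lambda$. This justifies the integrations by parts below.

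**Lemma 8.** *There is a constant $C_0$ such that, with $R(A)=(C_0MA^{\kappa-1})^{1/d}$ and $n^{-4/\kappa}\le A\le\log n$,*

$$\Lambda\le A\ \text{ outside }\mathbb B_{R(A)},\qquad\int_{\|x\|>R(A)}\Lambda\lesssim MA^\kappa .$$

*In particular, $\int\min(1,\Lambda)\lesssim M$.*

**Proof.** Splitting the convolution at $\|y\|=\|x\|/2$ gives

$$\Lambda(x)\le Cnt^{d/2}F(\sqrt t\,x/2)+ne^{-\|x\|^2/8}.$$

Since $R(A)\ge n^c$, the second term and its integral are negligible outside $\mathbb B_{R(A)}$. For polynomial tails, the first term is at most $C(M^{1/d}/\|x\|)^{d+\gamma+1}$, and both claims follow. For exponential tails, the first term and its integral are at most $n^{-5}$ outside that ball when $C_0$ is large. Taking $A=1$ gives the last claim. ∎

**Lemma 9.** *(a) Fix $c>0$. If $R\ge n^c$ and $\eta\ge n^{-5/\kappa}$, then*

$$\int_{\mathbb B_R\cap\{\Lambda\le\eta\}}\|S\|^2\Lambda\lesssim\eta R^d,\qquad \int_{\mathbb B_R\cap\{\Lambda\le\eta\}}\xi\Lambda\lesssim B^2\eta R^d .$$

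*(b) $\int\xi^2\Lambda\lesssim B^2\ell$.*

**Proof.** (a) Put $\phi=\min(\Lambda,2\eta)$. Take $0\le\chi\le1$ equal to one on $\mathbb B_R$ and zero outside $\mathbb B_{2R}$, with $\|\nabla\chi\|\le1/R$. By (6),

$$\int_{\{\Lambda<2\eta\}}\chi\|S\|^2\Lambda=\int\chi\langle\nabla\phi,S\rangle\le d\int\chi\phi+\int\phi\|S\|\|\nabla\chi\|.$$

By (7), $\phi\|S\|\lesssim\eta\sqrt{\log n}$. This proves the first bound. The second follows from $\xi\le2B^2+2\|S\|^2$.

(b) The function $h(u)=\operatorname{sgn}(u)(|u|-B)_+^3$ is nondecreasing. For each coordinate $i$, (6) gives

$$\int(|S_i|-B)_+^4\Lambda\le\int h(S_i)\,\partial_i\Lambda=-\int h'(S_i)(\partial_iS_i)\Lambda\le3\int(|S_i|-B)_+^2\Lambda\le3\ell .$$

Now use $|S_i-s_i|^4\le9B^2|S_i-s_i|^2+81(|S_i|-B)_+^4$. ∎

**Lemma 10.** *For $i=1,2$, let $Z_i(x)=z_i(x)+\sum_{y\in\Pi_i}h_i(x,y)$, where $z_i$ is deterministic and bounded and $\|h_i(x,y)\|\le2(B+\|x-y\|)k(x-y)$. Then*

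$$G_i:=\mathbb E\|Z_i\|^2\le\|\mathbb EZ_i\|^2+CB^2\Lambda .$$

*Let $\mathcal G$ be bounded, let $w$ be bounded and possibly dependent on $x$, and put $\Delta w(i)=w(i+1)-w(i)$. Then*

$$\operatorname{Var}\int_{\mathcal G}\bar w\langle Z_1,Z_2\rangle\lesssim\int_{\mathcal G}\Lambda\Big(B^2(G_1+G_2)\,\mathbb E[w(N_x)^2]+G_1G_2\,\mathbb E[\Delta w(N_x)^2]\Big)dx .$$

**Proof.** The first claim follows from $\|h_i\|^2\lesssim B^2k(x-y)$.

The Poincaré inequality [LP17, Theorem 18.7] states that a square-integrable function $W$ of a Poisson process with intensity $\mu$ has $\operatorname{Var}W\le\int\mathbb E(\mathsf D_yW)^2\mu(dy)$. Here $\mathsf D_yW$ is the change caused by adding the point $y$. We apply it to the disjoint union of the three processes.

For a point added to $\Pi_1$, Cauchy–Schwarz gives

$$(\mathsf D_yW)^2\lesssim B^2\int_{\mathcal G}k(x-y)\,\bar w^2\|Z_2\|^2dx,$$

and symmetrically for $\Pi_2$. A point added to $\Pi_3$ changes $\bar w(x)$ by $k(x-y)\overline{\Delta w}(x)$, so

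$$(\mathsf D_yW)^2\lesssim\int_{\mathcal G}k(x-y)\,(\overline{\Delta w})^2\|Z_1\|^2\|Z_2\|^2dx .$$

Take expectations, use independence and Jensen's inequality, and integrate in $y$. ∎

The weight $w_0(i)=1/(i+1)$ satisfies $\Lambda\,\mathbb Ew_0(N_x)=1-e^{-\Lambda}$. It also has $\mathbb E[w_0(N_x)^2]\lesssim(1+\Lambda)^{-2}$ and $\mathbb E[\Delta w_0(N_x)^2]\lesssim(1+\Lambda)^{-4}$. With $\rho=\min(1,\Lambda)$, Lemma 10 yields

$$\operatorname{Var}\int_{\mathcal G}\bar w_0\langle\hat g_1,\hat g_2\rangle\lesssim\int_{\mathcal G}\rho^2\big(B^2\xi\Lambda+\rho^2\xi^2\Lambda+B^4\big).\tag{8}$$

Note also that $\rho\,\xi\le\operatorname{polylog}(n)$, by (7).

**Shells.** Given $A_0\in[1/n,\log n]$, put $A_j=2^{-j}A_0$ and

$$\mathcal G_0=\mathbb B_{R(A_1)},\qquad\mathcal G_j=\mathbb B_{R(A_{j+1})}\setminus\mathbb B_{R(A_j)}\quad(j\ge1).$$

Stop at the first $j$ with $A_j\le n^{-3/\kappa}$. There are $O(\log n)$ shells, and for exponential tails only $\mathcal G_0$ is nonempty. Write $V_j=R(A_{j+1})^d\asymp MA_j^{\kappa-1}$ and $\ell_j=\int_{\mathcal G_j}\xi\Lambda$. By Lemmas 8 and 9(a),

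$$\Lambda\le A_j\ \text{ on }\mathcal G_j\quad\text{and}\quad\ell_j\lesssim B^2A_jV_j\qquad(j\ge1).\tag{9}$$

Outside all shells, $\int\Lambda\lesssim n^{-2}$. Since $\int\xi^2\Lambda\lesssim nB^4$, Cauchy–Schwarz bounds the loss there by one.

### A.2 Proofs for Section 3

#### A.2.1 Proof of Theorem 1

Let $q(x)$ be the probability that an observation survives thinning at $x$, so that $S=\nabla\log q$. The number $N$ of survivors is Binomial$(n,q)$. Given $N$, the survivors are independent with law $\pi_x$. By (6) and Jensen's inequality,

$$\mathbb E\|\hat S-S\|^2\le\mathbb P(N=0)\|S\|^2+\mathbb E\Big[\frac2{N+1}\Big](d+\operatorname{div}S).$$

Put $\phi(q)=\big(1-(1-q)^{n+1}\big)/(n+1)$. Then $q\,\mathbb E[1/(N+1)]=\phi(q)$ and $\mathbb P(N=0)=\phi'(q)$. Integration by parts gives $\int\phi(q)\operatorname{div}S=-\int q\phi'(q)\|S\|^2$. Hence

$$\int q\,\mathbb E\|\hat S-S\|^2\le2d\int\phi(q)-\int q\phi'(q)\|S\|^2\le2d\int\min(q,1/n).$$

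Undoing the rescaling proves the first claim, and Lemma 8 gives the second. ∎

#### A.2.2 Proof of Theorem 2

**Step 1: The polynomials.** Let $K_0=\lceil c_0\log n\rceil$ for a small constant $c_0$, and use the shells with $A_0=4K_0$. Put $K_j=\lceil K_0/(j+1)\rceil$ and $\eta_j=A_j/K_j^2$. With $\mathsf T_K$ the Chebyshev polynomial, define

$$Q_j(u)=\Big(\frac{\eta_j}{2u}\big[1-\mathsf T_{K_j}(1-2u/A_j)\big]\Big)^2 .$$

Recall that $|\mathsf T_K|\le1$ and $|\mathsf T_K'|\le K^2=\mathsf T_K'(1)$ on $[-1,1]$. Thus $Q_j(0)=1$, $Q_j\le1$ on $[0,A_j]$, and

$$0\le e^{-u}Q_j(u)\le\min\{1,(\eta_j/u)^2\}\qquad(0\le u\le A_j).\tag{10}$$

For $j=0$, (10) holds for all $u\ge0$. Indeed, if $u>A_0$ then $|\mathsf T_{K_0}(1-2u/A_0)|\le(u/K_0)^{K_0}\le e^{u/e}$.

A polynomial of degree $p$ bounded by one on $[0,A]$ has coefficients $|a_i|\le C^pA^{-i}$. For $Q_j$ we have $p=2K_j-2\le2K_0/(j+1)$ and $p/A_j\le2^j$. Its weights therefore satisfy

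$$|v(i)|\le(C2^j)^p\le C_2^{K_0},\qquad v(i)=0\ \text{ for }i>2K_0,\tag{11}$$

with $C_2$ absolute. Set $\hat\ell=\sum_j\hat\ell(\mathcal G_j,Q_j)$, and define $\hat{\mathcal L}$ from $\hat\ell$ through (1).

**Step 2: Bias.** We have $\min\{1,(\eta/u)^2\}\le\sum_{i\ge0}4^{1-i}\mathbf 1\{u\le2^i\eta\}$. Combining (3), (9), (10) and Lemma 9(a),

$$|\mathbb E\hat\ell-\ell|\lesssim1+\sum_j\eta_jV_j\lesssim1+\frac M{K_0^2}\sum_j(j+1)^2A_j^\kappa\lesssim M(\log n)^{\kappa-2}.$$

**Step 3: Variance.** In (2), write $w(i)=w_0(i)-v(i+1)/(i+1)$. By (8) and Lemmas 8 and 9(b), the part containing $w_0$ has variance $\lesssim B^2\ell+B^4M$.

The two remaining parts have the form in Lemma 10, with $G_i\le\operatorname{polylog}(n)(1+\Lambda)^2$. Their weights obey (11), and $\mathbb P(N_x\le2K_0)\le4^{K_0}e^{-\Lambda/2}$. Their variances are thus at most

$$(2C_2)^{2K_0}\operatorname{polylog}(n)\int\min(1,\Lambda)\le M^{3/2},$$

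provided $c_0$ is small. Altogether $\mathbb E(\hat\ell-\ell)^2\lesssim B^2\ell+M^2(\log n)^{2\kappa-4}$, which is the first claim.

Finally, $B^2/(nt)\le r_{\rm eval}$. By Chebyshev's inequality, $|\hat{\mathcal L}-\mathcal L|\le C(\sqrt{\mathcal L\,r_{\rm eval}}+r_{\rm eval})$ with probability at least $3/4$. Thresholding $\hat{\mathcal L}$ gives the bound on $\mathcal U$. ∎

#### A.2.3 Proof of Corollary 3

For $t>1$, the proof of Lemma 8 applies with $M=n^{1-\kappa}$, and so does the proof of Theorem 2. Since $M$ is at least a fixed power of $n$, for all $t\in[t_0,T]$ we have

$$\mathbb E|\hat{\mathcal L}_t-\mathcal L_t|\le C\log n\sqrt{\frac{\mathcal L_t}{nt}}+Cr_{\rm eval}\le n^{-c}\mathcal L_t+C'r_{\rm eval}.$$

Set $\hat{\mathcal E}=\int_{t_0}^T\hat{\mathcal L}_t\,dt$ and integrate. ∎

#### A.2.4 Proof of Theorem 4

**General tolerance.** Let $\lambda\asymp nt\varepsilon$ be the value of $\ell$ that corresponds to $\mathcal L=\varepsilon$. Use the shells with $A_0=1$, and put

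$$W_j=\frac1{A_j}\int_{\mathcal G_j}\bar w_0\langle\hat g_1,\hat g_2\rangle,\qquad E_j=\mathbb EW_j=\int_{\mathcal G_j}\xi\Lambda\,\frac{1-e^{-\Lambda}}{A_j}.$$

On $\mathcal G_j$ we have $\rho/2\le1-e^{-\Lambda}\le\rho\le A_j$. Hence $E_j\le\ell_j$, and (8) gives $\operatorname{Var}W_j\le\operatorname{polylog}(n)(E_j+V_j)$. By Chebyshev's inequality and a union bound, there is $H=\operatorname{polylog}(n)$ such that, with probability at least $0.9$,

$$|W_j-E_j|\le E_j/2+H\sqrt{V_j}\quad\text{for all }j.$$

Accept $H_0$ if $W_j\le\frac32\lambda+H\sqrt{V_j}$ for all $j$. On the event above, a true null is accepted, and acceptance implies $E_j\le3\lambda+4H\sqrt{V_j}$. It remains to deduce a bound on $\ell$.

Put $M_j=A_jV_j\asymp M2^{-j\kappa}$ and $\lambda_j=\lambda+\sqrt{V_j}$. Split $\mathcal G_j$ at the level $\Lambda=\tau A_j$, where $\tau=\min\{1,\sqrt{\lambda_j/M_j}\}\ge1/n$. Lemma 9(a) gives

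$$\ell_j\le2E_j/\tau+CB^2\tau M_j\le\operatorname{polylog}(n)\big(\lambda_j+\sqrt{\lambda_jM_j}\big).$$

For $j=0$ this is at most $\operatorname{polylog}(n)(\lambda+\sqrt{\lambda M}+M^{3/4})$. For $j\ge1$, combining it with (9) gives

$$\ell_j\le\operatorname{polylog}(n)\Big(\sqrt{\lambda M}+\min\big\{M2^{-j\kappa},\ M^{3/4}2^{j(1-3\kappa)/4}\big\}\Big).$$

If $\kappa\ge1/3$, the minimum is at most $M^{3/4}$. Otherwise its two terms cross at $2^j=M^{1/(1+\kappa)}$, where both equal $M^{1/(1+\kappa)}$. Summing over $j$, acceptance implies $\ell\le\operatorname{polylog}(n)(\lambda+\sqrt{\lambda M}+M^\zeta)$. This proves the first bound.

**Zero tolerance.** The equation $S=s$ and the mass $|\mu|=n/6$ determine $\Lambda$. If no target in $\mathcal P$ satisfies them, always reject. Otherwise call the solution $\Lambda^0$.

Put $\eta=M^{-1/(1+\kappa)}$ and use the shells with $A_0=2\eta$, so that $V_0\asymp\eta^{-2}$. With $Z_i=(\hat g_i,\hat\Lambda_i-\Lambda^0)$, let

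$$W=\int_{\mathcal G_0}\frac{\langle Z_1,Z_2\rangle}{\Lambda^0+\eta},\qquad E=\mathbb EW=\int_{\mathcal G_0}\frac{\xi\Lambda^2+(\Lambda-\Lambda^0)^2}{\Lambda^0+\eta}.$$

By (9) and Lemma 9(a), the loss outside $\mathcal G_0\cap\{\Lambda>\eta\}$ is $\lesssim B^2/\eta$. Inside that set, $\xi\le\operatorname{polylog}(n)$. There the integrand of $E$ is at least $\xi\Lambda/3$ if $\Lambda\ge\Lambda^0/2$, and at least $\Lambda/3$ otherwise. Therefore

$$\ell\le\operatorname{polylog}(n)(E+1/\eta).\tag{12}$$

Let $\Gamma=\sup_{\mathcal G_0}(\Lambda+\eta)/(\Lambda^0+\eta)$. Lemma 10 and the inequality $\Lambda^2\le2(\Lambda^0)^2+2(\Lambda-\Lambda^0)^2$ give

$$\operatorname{Var}W\le\operatorname{polylog}(n)\big(\Gamma E+E/\eta+\eta^{-2}\big).$$

By (7), the logarithm of the ratio defining $\Gamma$ is $C\sqrt{\log n}$-Lipschitz. The ratio thus exceeds $\Gamma/2$ on a subset of $\mathcal G_0$ of volume $\gtrsim(\log n)^{-d/2}$. If $\Gamma\ge4$, this forces $E\gtrsim\eta\Gamma^2(\log n)^{-d/2}$. So in all cases $\Gamma\le4+\operatorname{polylog}(n)\sqrt{E/\eta}$.

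The inequalities of Chebyshev and Young now give $|W-E|\le E/2+H/\eta$ with probability at least $0.9$, for some $H=\operatorname{polylog}(n)$. Accept if $W\le H/\eta$. Under the null, $E=0$ and the test accepts on this event. On the same event, acceptance implies $E\le4H/\eta$, and (12) finishes the proof. ∎

### A.3 Proofs for Section 4

**Lemma 11.** *The targets defined by (5) belong to $\mathcal P$, and $n\le|\mu|\le2n$. For the model of Section 4.2,*

$$c\sum_jU_j|\sigma_j|-\delta\ \le\ \ell(\mu)\ \le\ C\sum_jU_j|\sigma_j|+\delta,$$

*where $\delta$ is $Ce^{-cD^2}\sum_jU_j$ plus a negligible term.*

**Proof.** *Membership.* The cells have total mass at most $JA\le n$. In the original coordinates, their density is at most $CA/(nt^{d/2})$, and they lie within radius $2\sqrt tR$.

For polynomial tails, $(\sqrt tR)^{d+\gamma+1}=c_2^{1/(1-\kappa)}nt^{d/2}/A$. For exponential tails, $(\sqrt tR)^\gamma=c_2^{\gamma/d}\log n$, while $nt^{d/2}\ge n^c$. In both cases the cells lie below $F/4$ when $c_2$ is small. Also $\sqrt tR\to\infty$, so $\bar\mu$ is supported within radius $o(R)$.

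The cells have disjoint supports, so their sum has squared $H^{\lceil\beta\rceil}$ norm $\lesssim JA^2$. In the original coordinates its squared Sobolev seminorm is at most

$$CJA^2n^{-2}t^{-d/2-\beta}\le\operatorname{polylog}(n)\,(nt^{d/2})^{-1-\kappa}t^{-\beta}.$$

This tends to zero by the choice of $\vartheta$.

*Upper bound.* The functional $\ell(\mu)=\int\|\nabla\Lambda-s\Lambda\|^2/\Lambda$ is homogeneous and subadditive in $\mu$. The loss of $n\bar\mu$ is negligible, by (7) and because $R\ge n^c$.

For each $j$ we have $\|s(x)\|\le\|x-x_j\|+1$ everywhere, and the score of cell $j$ obeys the same bound. A cell of unit mass therefore has loss at most $C$. If its type is $0$, its score equals $s$ on $\mathbb B_{D/2}(x_j)$, so its loss is at most $Ce^{-cD^2}$.

*Lower bound.* For every bounded vector field $f$,

$$\ell(\mu)\ge\int\big(2\langle f,\nabla\Lambda-s\Lambda\rangle-\|f\|^2\Lambda\big),$$

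and the right side is linear in $\mu$. Take $f=\nabla\log(\Psi_{\sigma_j}/\Psi_0)(\cdot-x_j)$ on each $\mathbb B_1(x_j)$, and $f=0$ elsewhere. Cell $j$ contributes at least $cU_j|\sigma_j|$ on its own ball, and at least $-CU_je^{-cD^2}$ on all the other balls together. The contribution of the bulk is negligible. ∎

Gaussian decay gives one more fact. If all masses equal $A$, then

$$\big\|\Lambda/A-\Psi_{\sigma_j}(\cdot-x_j)\big\|_{C^1(\mathbb B_1(x_j))}\le Ce^{-cD^2}+o(1).\tag{13}$$

#### A.3.1 Proof of Theorem 5

Take $U_j=A=1$, $\sigma_j\in\{-1,1\}$, and $D$ a large constant, so that $J\asymp M$. By (13), $\Lambda\gtrsim1$ on $\mathbb B_1(x_j)$, and changing $\sigma_j$ moves $S$ by at least a constant in $L^2(\mathbb B_1(x_j))$.

The two corresponding sample laws agree on the event that cell $j$ is empty. This event has probability at least $(1-1/n)^n\ge1/4$. Assouad's lemma gives worst-case expected loss $\mathbb E\ell\gtrsim J$, and (1) completes the proof. ∎

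#### A.3.2 Proof of Theorem 6

Except with probability $e^{-cn}$, a Poisson process of intensity $2\mu$ supplies $n$ independent samples from $\mu/|\mu|$. It therefore suffices to consider tests based on this process. The bump counts are sufficient, and in cell $j$ they are independent Poisson variables with means $U_j(1\pm\sigma_j)$.

In each part we draw the pairs $(U_j,\sigma_j)$ independently from one of two priors. We show that the resulting laws of the data are within $1/4$ in total variation, and that each prior gives its hypothesis probability at least $0.95$. No test can then have both error probabilities at most $1/4$.

For a cell of mass $u$, replacing type $0$ by a uniform sign changes the probability of the counts $(a,a')$ by

$$e^{-2u}\frac{u^{a+a'}}{a!\,a'!}\,c_{a,a'},\qquad c_{a,a'}=\tfrac12\big(2^a0^{a'}+0^a2^{a'}\big)-1,\tag{14}$$

where $0^0=1$. Note that $c_{a,a'}=0$ when $a+a'\le1$.

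**Part (a).** Take $A=\log n$, $K=\lceil30\log n\rceil$ and $0<\tau\le1/2$. Put $u_i=Ai^2/K^2$ for $1\le i\le K$. Let $b_i$ be the value at $\tau u_1$ of the $i$th Lagrange basis polynomial for these nodes. Then

$$|b_i|\le\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le2 .$$

The signed measure

$$\nu=\frac12\Big(\delta_{\tau u_1}-\tau^2\sum_{i=1}^Kb_i\,i^{-4}\delta_{u_i}\Big)$$

has positive and negative parts $\nu^\pm$ of combined mass at most one. Interpolation is exact in degree below $K$, so $\int u^p\,d\nu=0$ for $2\le p\le K+1$.

Under both priors, draw $U$ from $\nu^++\nu^-$, with the remaining probability at zero. Under prior 1, the type is a uniform sign if $U$ lies in the support of $\nu^+$, and is zero otherwise. Under prior 0, use $\nu^-$ in place of $\nu^+$.

We have $\sum_{a+a'=N}|c_{a,a'}|/(a!\,a'!)\le2^{N+1}/N!$. Expanding $e^{-2u}$ in (14), the $L^1$ distance between the two laws for one cell is at most

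$$2\sum_{N\ge2}\sum_{l\ge0}\frac{2^{N+l}}{N!\,l!}\Big|\int u^{N+l}d\nu\Big|\le2\sum_{p>K}\frac{(4A)^p}{p!}\le n^{-2}.$$

As $J\le n$, the distance between the full laws tends to zero.

Under both priors $\mathbb EU\le2\tau u_1$, and under prior 0 we have $\mathbb E[U|\sigma|]\le2\tau^2u_1$. Under prior 1, with probability tending to one, at least $J/4$ cells have mass $\tau u_1$ and nonzero type. Take $D=C\sqrt{\log(1/\tau)}$ with $C$ large. By Markov's inequality and Lemma 11, with probability at least $0.95$,

$$\ell\lesssim\tau^2Ju_1\ \text{ under prior 0},\qquad\ell\gtrsim\tau Ju_1\ \text{ under prior 1},$$

as long as $\tau$ is at least a fixed negative power of $n$.

By (4), $Ju_1\asymp M(\log n)^{\kappa-2}D^{-d}$. Choose $\tau=c\sqrt{\varepsilon/r_{\rm eval}}$ with $c$ small. On these events, $\mathcal L\le\varepsilon$ under prior 0, while $\mathcal L\gtrsim\sqrt{\varepsilon\,r_{\rm eval}}\,D^{-d}$ under prior 1. This proves (a).

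**Part (b).** Let $0<\eta\le A\le1$. Declare each cell heavy or light with equal probability, and give it mass $A$ or $\eta$ accordingly. Under prior 0 all types are zero. Under prior 1 the light cells receive uniform signs.

Under prior 0 the counts $(a,a')$ have probability at least $\frac12e^{-2}A^{a+a'}/(a!\,a'!)$. By (14) and $|c_{a,a'}|\le2^{a+a'}$, the $\chi^2$ divergence for one cell is at most

$$C\sum_{N\ge2}\frac{(8\eta^2/A)^N}{N!}\lesssim\frac{\eta^4}{A^2}.\tag{15}$$

Take $A=1$, $D=C\sqrt{\log n}$ and $\eta=cJ^{-1/4}$. For small $c$, (15) puts the full laws within $1/4$. If $C$ is large in terms of $m$, Lemma 11 gives $\mathcal L\le n^{-m}$ under prior 0. Under prior 1, with probability tending to one,

$$\ell\gtrsim J\eta\asymp M^{3/4}(\log n)^{-3d/8}.$$

**Part (c).** Since $\mathcal U$ is nondecreasing, we may take $\varepsilon=0$. Use the priors of part (b) with $D$ a large constant and $A=\eta=cM^{-1/(1+\kappa)}$. By (4), $J\eta^2$ is small, so (15) again puts the laws within $1/4$. Prior 0 is now a single target. We will use its exact score as the model, after a modification that makes this score bounded.

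Add the measure $(1+\|x\|^2)^{-(d+\gamma+1)/2}dx$ to every $\mu$. Its mass is $O(1)$. In the original coordinates its density is $o(F)$, and its squared Sobolev seminorm is $O(n^{-2}t^{-d/2-\beta})=o(1)$. The targets thus remain in $\mathcal P$. Superposing a common independent Poisson process cannot increase total variation.

Let $s$ be the exact score under prior 0. Now $\Lambda\gtrsim(1+\|x\|)^{-(d+\gamma+1)}$, so (7) gives $\|s\|\lesssim\sqrt{\log n}$ on $\mathbb B_{n^3}$. Outside that ball the added measure dominates, and $\|s\|\lesssim1$. Hence $s$ is a model, and its loss under prior 0 is zero.

Near the cells, the added measure contributes $O(R^{-(d+\gamma+1)})=o(A)$ to $\Lambda$ and $\nabla\Lambda$, so (13) still holds. Applying (13) under both priors shows that each cell of nonzero type contributes at least a constant multiple of $\eta$ to $\ell$. Under prior 1 we therefore have $\ell\gtrsim J\eta\asymp M^{1/(1+\kappa)}$ with probability tending to one. ∎

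#### A.3.3 Proof of Corollary 7

The upper bound is Theorem 2 with $s=0$ and $B=1$, since $\mathcal L(0)=I(p_t)\le d/t$.

For the parametric lower bound, choose a smooth $h$ with $\int h\bar p=0$ and $h\bar p\not\equiv0$. For small $|u|$, the densities $p^u=(1+uh)\bar p$ lie in $\mathcal P$. The function $u\mapsto I(p^u_t)$ is strictly convex, because distinct $p_t^u$ have distinct scores. It therefore has a nonzero derivative at some interior point $u_0$. The $\chi^2$ divergence between $p^{u_0+n^{-1/2}}$ and $p^{u_0}$ is $O(1/n)$, so Le Cam's two-point method gives the lower bound $cn^{-1/2}$. This settles the case $\kappa\ge1/2$.

Now let $\kappa<1/2$. For every model, in the original coordinates,

$$\mathcal L(s)-I(p_t)=\int\big(\|s\|^2p_t-2\langle s,\nabla p_t\rangle\big).$$

This is the mean under $p_0$ of a known function bounded by $C\log^2n$. A sample mean estimates it with error $O(n^{-1/2}\log^2n)=o(r_{\rm eval})$.

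By Theorem 6(a), $\mathcal U(cr_{\rm eval})>2cr_{\rm eval}$ for some constant $c>0$. An estimator of $I(p_t)$ with root mean squared error at most $cr_{\rm eval}/10$ would give, by Chebyshev's inequality, a test of $\mathcal L\le cr_{\rm eval}$ against $\mathcal L\ge2cr_{\rm eval}$ with both error probabilities below $1/4$. This is impossible, so the minimax error is $\gtrsim r_{\rm eval}$. ∎
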